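\documentclass[10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ox}{\overline{x}}
\newcommand{\algline}{\par\noindent\rule{\linewidth}{0.4pt}\par}

\begin{document}
\title{A Short Sample-Path Analysis of\\ Selective Fair Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocking a few wireless users can reduce the throughput that is lost to
fairness. Destounis, Paschos and Gesbert choose whom to block with simulated
gradient schedulers, called experts, and a virtual queue. We give a short,
self-contained analysis of their policies. Its core is a proof that the
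$\alpha$-fair gradient scheduler converges, for finite $\alpha$ and finitely
many rates, using only the strong law of large numbers, a counting argument
and the tangent inequality for concave functions. We recover their
drift-plus-penalty theorem, and their Selective GBS theorem when the best
expert is unique. For statistically identical users and separated time scales,
we recover the $O(1/V)$ optimality of their online scheduler, up to the
time-scale errors, provided that the $i$ strongest users form a best set of
size $i$ for every $i$. The original proofs rely on both uniqueness and this
last condition, but the original statements omit them. We show by example that
neither can be dropped, and verify the last condition for $\alpha\ge1$ when
the users' rates are i.i.d.\ up to scale.
\end{abstract}

\section{Introduction}

A fair scheduler spends many slots on users with poor channels. The resulting
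relative loss of total throughput is the Price of Fairness ($PoF$). To reduce
it, Destounis, Paschos and Gesbert \cite{DPG} serve a selected set of users
fairly and block the others. Their main result concerns the \emph{Online
Selective Fair} (OSF) scheduler, which has a parameter $V$. It states that OSF
meets a Service Level Agreement (SLA) on blocking and comes within $O(1/V)$ of
the best throughput \cite[Cor.~3]{DPG}. It is assembled from a theorem on
\emph{Selective GBS}, which learns a good user set \cite[Th.~3]{DPG}, and a
theorem on \emph{Drift Plus Penalty} (DPP), which enforces the SLA
\cite[Th.~4]{DPG}.

The difficult ingredient is the almost sure convergence of Gradient-Based
Scheduling (GBS), which \cite{DPG} imports from the literature. It is needed
for utilities whose gradient is infinite at zero. It is also needed from the
last time the leading expert changes, which depends on the future and at which
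some users may have received nothing. \emph{We prove this convergence
directly, for all starting times and histories at once.} We subtract the
sampling error of the optimal static rule from the running throughputs. After
this shift, concavity gives an inequality that telescopes along each sample
path. No fluid limit, differential equation, martingale or concentration bound
is used. The Selective GBS theorem then follows by applying the lemma twice,
and the OSF guarantee by a short drift computation.

Two of the three statements in \cite{DPG} are false as printed, so we cannot
prove them in that form. Here is how our results compare.
\begin{itemize}
\item The DPP theorem is proved in full, with explicit constants and ties
broken at random (Theorem~\ref{th:dpp}).
\item The Selective GBS theorem is proved when the best expert is unique
(Theorem~\ref{th:sel}). The proof in \cite{DPG} assumes more, namely that all
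experts have distinct limits. With a tie the conclusion can fail
(Proposition~\ref{pr:tie}).
\item The OSF guarantee is proved, for statistically identical users and up to
the time-scale errors, against all policies that admit the strongest users
first. It holds against all policies if the $i$ strongest users always form a
best set of size $i$ (Corollary~\ref{cor:osf}). In \cite{DPG} this condition
is deduced from stochastic dominance of the channels. That deduction is wrong,
and under dominance alone OSF can lose a constant
(Proposition~\ref{pr:prefix}).
\end{itemize}

\subsection{Related work}

The classical analyses of GBS \cite{AS,Stolyar,KW} pass to a fluid limit or a
limiting differential equation and then study its trajectories. The closest
argument to ours is Neely's Frank--Wolfe analysis \cite{NeelyFW}, from which
we take the comparison with a static rule and the telescoping of $t$ times the
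utility. It works in expectation and needs a Lipschitz gradient, which
excludes the $\alpha$-fair utilities with $\alpha>0$.

Singular utilities have been treated in online fair allocation. Yang, Liao,
Gao and Kroer \cite{PACE} prove mean-square convergence for $\alpha=1$ through
dual averaging. Yang, Kumar and Kroer \cite{YKK} bound the expected regret of
a related greedy rule for generalized means. Both first confine the iterates
to a good region with high probability. They allow continuous values and give
rates of convergence, which we do not. A deterministic linear growth bound
like our first step appears, for $\alpha=1$, in \cite{YLK}. Absorbing noise
into the state is a known device in stochastic approximation \cite{KY}, and
taking the tangent at the new iterate is in the spirit of the be-the-leader
argument \cite{KV}.

Our treatment of the queue is the standard drift computation \cite{NeelyBook},
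combined with weak duality as in \cite{BLM}; we claim no new idea there. That
a larger feasible region can hurt a user, or the total throughput, is known
from bargaining \cite{KS} and from wired networks \cite{TWL}.
Proposition~\ref{pr:prefix} exhibits this effect on stochastically ordered
channels.

\section{System model}\label{sec:model}

\subsection{Wireless downlink}

There are $K$ users, and one is served in each slot $t=1,2,\dots$ The rate
vectors $R(t)$ are i.i.d.\ and are observed before scheduling. Their entries
take finitely many nonnegative values, and $\E R_k>0$ for every $k$. All
positive rates lie in $[r_{\min},r_{\max}]$, where $r_{\min}>0$. User $k$
receives $\mu_k(t)=R_k(t)$ if served and $\mu_k(t)=0$ otherwise. The running
throughput is
\[
\ox(t)=\frac1t\sum_{\tau=1}^t\mu(\tau),\qquad \ox(0)=0 .
\]

\subsection{Efficiency and fairness}

Fix $\alpha\in[0,\infty)$ and a nonempty user set $S$. A \emph{static rule} on
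$S$ assigns to each rate vector $r$ a probability distribution
$(\phi_k(r))_{k\in S}$. Its throughput vector is
$(\E[\phi_k(R)R_k])_{k\in S}$. These vectors form a compact convex set
$\mathcal X(S)$. The \emph{selective fair} vector $x^*=x^*(S)$ maximizes
\[
U(x)=\sum_{k\in S}\frac{x_k^{1-\alpha}}{1-\alpha}
\]
over $\mathcal X(S)$, where the summand is $\log x_k$ if $\alpha=1$. Users
outside $S$ get zero. Write $T(S)=\sum_kx_k^*\in[0,r_{\max}]$ and
$T(\emptyset)=0$.

For $\alpha>0$, the vector $x^*$ is unique by strict concavity. Its entries on
$S$ are positive, because each summand has infinite slope at zero. Put
$w=\nabla U(x^*)$, so that $w_k=(x_k^*)^{-\alpha}$. The first-order condition,
which is necessary and sufficient, says that $x^*$ maximizes $w\cdot x$ over
$\mathcal X(S)$. For a rule $\phi^*$ attaining $x^*$, this means that almost
surely
\begin{equation}\label{eq:foc}
\phi_k^*(R)>0\ \Longrightarrow\ k\in\arg\max_{j\in S}w_jR_j .
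\end{equation}

\section{Optimizing Price of Fairness}

\subsection{Convergence of gradient scheduling}

A schedule \emph{obeys GBS$(S)$} in slot $t$ if it serves a user in
\begin{equation}\label{eq:gbs}
\arg\max_{k\in S}\frac{R_k(t)}{\ox_k(t-1)^{\alpha}},
\end{equation}
where $\ox$ is its own running throughput. We read $r/0=\infty$ for $r>0$,
$0/0=0$, and $0^0=1$.

\begin{lemma}[Sample-path convergence]\label{lem:gbs}
For almost every channel sequence, every schedule that obeys GBS$(S)$ in all
but finitely many slots satisfies $\sum_k\ox_k(t)\to T(S)$. If $\alpha>0$, it
also satisfies $\ox(t)\to x^*(S)$.
\end{lemma}

The null set does not depend on the schedule. The exceptional slots and the
tie-breaks may therefore depend on the entire channel sequence. All proofs are
collected in the Appendix.

\subsection{Selecting users with online experts}

When at least $s_{\min}\ge1$ users must be admitted, minimizing $PoF$ amounts
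to finding
\begin{equation}\label{eq:static}
T^*=\max_{|S|\ge s_{\min}}T(S).
\end{equation}
Order the users by decreasing average SNR, and call the set $S_i$ of the first
$i$ users a \emph{prefix}. The \emph{expert} for $S$ is a simulated schedule
that obeys GBS$(S)$ in every slot, using the true rates. Let $\widehat T(S,t)$
be its total running throughput.

\algline
\noindent\textbf{Selective GBS \cite{DPG}:}

\noindent\textbf{Initialize:} Start experts for $S_{s_{\min}},\dots,S_K$.

\noindent\textbf{In slot $t$:}
\begin{enumerate}
\item Advance each expert by one slot.
\item Let $S(t)$ maximize $\widehat T(\cdot,t)$ among these prefixes.
\item Obey GBS$(S(t))$, using the real throughputs $\ox$.
\end{enumerate}
\algline

\begin{theorem}\label{th:sel}
Suppose that exactly one set $S^\circ$ maximizes $T$ among
$S_{s_{\min}},\dots,S_K$. Then under Selective GBS,
\[
\sum_k\ox_k(t)\to T(S^\circ)\quad\text{almost surely.}
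\]
If some prefix solves \eqref{eq:static}, as assumed in \cite[Th.~3]{DPG}, the
limit is $T^*$.
\end{theorem}

\section{Stochastic selective fairness}

\subsection{Realizations and the SLA}

The system now passes through i.i.d.\ \emph{realizations} $Z_0,Z_1,\dots$,
each independent of the past. A realization $Z$ specifies the active users
$\cK(Z)\subseteq\{1,\dots,K\}$, their order, and a channel law as in
Section~\ref{sec:model}. The bound $r_{\max}$ is common to all realizations.
Write $T(Z,S)$ for the fair total of $S$, and let $m=\E|\cK(Z)|>0$.

A policy admits a set $Y_n\subseteq\cK(Z_n)$ in realization $n$. The SLA
requires, for every user $k$,
\begin{equation}\label{eq:sla}
\liminf_{N\to\infty}\frac1N\sum_{n<N}
\PP\big(k\in Y_n\mid k\in\cK(Z_n)\big)\ge1-\epsilon .
\end{equation}

\begin{assumption}[Statistically identical users]\label{as:sym}
The law of $Z$ is invariant under relabeling of the users.
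\end{assumption}

Our policies break all ties uniformly at random, so they preserve this
symmetry.

\subsection{Problem formulation}

Let $\cF(Z)$ be either the family of all subsets of $\cK(Z)$ or the family of
its prefixes. Both are $\{\emptyset\}$ if nobody is active. With
$a=(1-\epsilon)m$, define
\begin{align}
\OPT_{\cF}=\sup\ &\limsup_{N\to\infty}\frac1N\sum_{n<N}\E\,T(Z_n,Y_n)
\label{eq:opt}\\
\text{s.t. }&\liminf_{N\to\infty}\frac1N\sum_{n<N}\E|Y_n|\ge a,
\label{eq:agg}
\end{align}
where the supremum is over all policies with $Y_n\in\cF(Z_n)$. We write $\OPT$
when all subsets are allowed. Since \eqref{eq:sla} implies \eqref{eq:agg}, no
policy that meets the SLA exceeds $\OPT$.

\section{Stochastic selective fair policies}

\subsection{Known and estimated throughputs}

The two policies of \cite{DPG} share a virtual queue,
\begin{equation}\label{eq:queue}
Q(n+1)=\big[Q(n)+A(n)-|Y_n|\big]^+,\quad Q(0)=0 .
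\end{equation}
Here an independent coin sets $A(n)=|\cK(Z_n)|$ with probability $1-\epsilon$,
and $A(n)=0$ otherwise. For a parameter $V>0$, both choose
\begin{equation}\label{eq:choice}
Y_n\in\arg\max_{S\in\cF(Z_n)}\Big[\widehat T_n(S)+\frac{Q(n)}V|S|\Big].
\end{equation}
They differ in $\cF$ and in the values $\widehat T_n(S)\in[0,r_{\max}]$.

\algline
\noindent\textbf{DPP:} Use all subsets and $\widehat T_n(S)=T(Z_n,S)$.

\smallskip
\noindent\textbf{OSF:} Use the prefixes. In realization $n$:
\begin{enumerate}
\item Reset $t$ and $\ox$, and start an expert for each $S\in\cF(Z_n)$.
\item In slot $t$, obey GBS$(S)$ for a set $S\in\cF(Z_n)$ maximizing
$\widehat T(S,t)+Q(n)|S|/V$.
\item Record the set used in the last slot as $Y_n$. Thus $\widehat T_n(S)$ is
the final total of the expert for $S$.
\end{enumerate}
\algline

We also allow the variant of OSF with an expert for every subset, where
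$\widehat T(\emptyset,t)=0$. The estimation error is
\[
\eta=\sup_n\,\E\max_{S\in\cF(Z_n)}\big|\widehat T_n(S)-T(Z_n,S)\big| .
\]

\begin{theorem}\label{th:dpp}
Under Assumption~\ref{as:sym}, each of these policies keeps
$Q(n)\le Vr_{\max}+K$ and meets the SLA. For every $N\ge1$,
\[
\frac1N\sum_{n<N}\E\,T(Z_n,Y_n)\ge\OPT_{\cF}-\frac{K^2}{2V}-2\eta .
\]
In particular, DPP is within $K^2/(2V)$ of $\OPT$.
\end{theorem}

\subsection{Optimality of OSF}

The next assumption is the time-scale separation of \cite{DPG}. We need it
only in expectation.

\begin{assumption}[Time-scale separation]\label{as:time}
Each realization lasts at least $L$ slots. The throughput delivered to user
$k$ in realization $n$ differs from $x_k^*(Y_n)$ by at most $\delta$ in
expected absolute value.
\end{assumption}

\begin{assumption}[Prefix optimality]\label{as:prefix}
Almost surely, $T(Z,S)\le T(Z,S_{|S|})$ for all nonempty $S\subseteq\cK(Z)$.
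\end{assumption}

\begin{corollary}[Optimality of OSF]\label{cor:osf}
Under Assumptions~\ref{as:sym} and~\ref{as:time}, OSF meets the SLA. Its
expected delivered total throughput, averaged over the first $N$ realizations,
is at least
\[
\OPT_{\cF}-\frac{K^2}{2V}-2\eta_L-K\delta ,
\]
where $\eta_L$ does not depend on $V$ and tends to zero as $L\to\infty$. If
Assumption~\ref{as:prefix} holds, or if all subsets are used as experts, then
$\OPT_{\cF}=\OPT$.
\end{corollary}

The last two terms are the time-scale errors, which \cite[Cor.~3]{DPG} treats
as zero. Assumption~\ref{as:prefix} holds in the following case, which
includes proportional fairness.

\begin{lemma}\label{lem:scale}
Let $\alpha\ge1$ and $R_k=c_kH_k$, where the $H_k$ are i.i.d.\ and
$c_1\ge\dots\ge c_K>0$. Then $T(S)\le T(\{1,\dots,|S|\})$ for all $S$.
\end{lemma}

\section{Counterexamples}

Both examples have independent channels with positive rates, and both satisfy
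the stochastic dominance assumption of \cite{DPG}:
$\PP(R_k>r)\ge\PP(R_{k+1}>r)$ for all $k$ and $r$.

\begin{proposition}[Ties]\label{pr:tie}
Let $K=2$ and $\alpha=s_{\min}=1$. Let $R_1$ be uniform on $\{1,3,5\}$, and
let $R_2$ equal $1$ or $2$ with probabilities $1/3$ and $2/3$. Both prefixes
attain $T^*=3$. With positive probability, the total throughput of Selective
GBS does not converge to $3$.
\end{proposition}

The leader keeps changing in this example, and a user who is readmitted after
a long absence takes every slot for a while.

\begin{proposition}[Dominance is not enough]\label{pr:prefix}
For every $\alpha\in(0,\infty)$ there is a system of three statistically
identical users with stochastically ordered channels, and a constant
$\gamma>0$, such that for $\epsilon=1/3$ the prefix family has
$\OPT_{\cF}\le\OPT-\gamma$. Hence OSF loses at least $\gamma$ in the objective
\eqref{eq:opt}, for all $V$ and $L$.
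\end{proposition}

Here the weakest user is cheap to admit, because the fair rule serves it only
in its rare good slots. The step that fails in \cite{DPG} is the assertion,
just before its Definition~4, that a larger region has a larger fair total.

\section{Conclusions}

The analysis of selective fair scheduling reduces to one sample-path lemma and
one drift computation. Stochastic dominance plays no part in either. Prefix
optimality is what justifies using only $K$ experts, and it has to be checked
for the channel model at hand. We have done so for scaled i.i.d.\ rates with
$\alpha\ge1$. We leave open the case of rates that are logarithmic in a
Rayleigh-faded SNR.

\appendices
\section{Proofs of the main results}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gbs}]
Let $\mu_k^*(t)=\phi_k^*(R(t))R_k(t)$. Fix a channel sequence on which every
$R(t)$ is a state of positive probability and
\begin{equation}\label{eq:lln}
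\frac1t\sum_{\tau\le t}\mu^*(\tau)\to x^* .
\end{equation}
By the strong law, almost every sequence qualifies. The rest of the proof is
deterministic.

Take a schedule that obeys GBS$(S)$ after slot $t_0$. Users outside $S$ have
throughput tending to zero, so we keep only the coordinates in $S$. If
$\alpha=0$, both $\mu(t)$ and $\mu^*(t)$ have total $\max_{k\in S}R_k(t)$ for
$t>t_0$, and \eqref{eq:lln} gives the claim. Now let $\alpha>0$.

\emph{Step 1: nobody starves.} Let $X_k(t)=t\,\ox_k(t)$ and
$C=(r_{\max}/r_{\min})^{1/\alpha}$. Fix $j\in S$, and consider a slot
$\tau\in(t_0,t]$ with $R_j(\tau)>0$. By \eqref{eq:gbs}, the user $k$ served in
that slot gains at least $r_{\min}$ and has
\[
X_k(\tau-1)\le CX_j(\tau-1)\le CX_j(t).
\]
So there are at most $K(1+CX_j(t)/r_{\min})$ such slots. Their number grows
linearly in $t$, by \eqref{eq:lln} and $x_j^*>0$. Thus $\liminf_t\ox_j(t)>0$,
and $\ox(t)$ eventually stays in a compact subset of $(0,\infty)^S$.

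\emph{Step 2: shift and telescope.} Define
\[
u(t)=x^*+\frac1t\sum_{\tau\le t}\big(\mu(\tau)-\mu^*(\tau)\big).
\]
By \eqref{eq:lln}, $u(t)-\ox(t)\to0$, and hence $u(t)-\ox(t-1)\to0$. In
particular, $u(t)$ also eventually stays in a compact subset of
$(0,\infty)^S$. For large $t$, bound $U(u(t-1))$ and $U(x^*)$ by the tangent
plane at $u(t)$. Since $(t-1)u(t-1)+x^*-tu(t)=\mu^*(t)-\mu(t)$, we get
\begin{multline}\label{eq:key}
(t-1)U(u(t-1))+U(x^*)\\
\le tU(u(t))+\nabla U(u(t))\cdot\big(\mu^*(t)-\mu(t)\big).
\end{multline}
Rule \eqref{eq:gbs} gives $\nabla U(\ox(t-1))\cdot(\mu^*(t)-\mu(t))\le0$. The
gradient is uniformly continuous on compact subsets of $(0,\infty)^S$, so the
last term of \eqref{eq:key} is at most $o(1)$. Summing \eqref{eq:key} and
dividing by $t$ yields
\[
\liminf_{t\to\infty}U(u(t))\ge U(x^*).
\]

\emph{Step 3: identify the limit.} By \eqref{eq:foc},
$w\cdot\mu(\tau)\le w\cdot\mu^*(\tau)$ in every slot, so
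$w\cdot(u(t)-x^*)\le0$. By strict concavity, a limit point $v\ne x^*$ of
$u(t)$ would satisfy
\[
U(v)<U(x^*)+w\cdot(v-x^*)\le U(x^*),
\]
contrary to Step~2. Hence $u(t)$ and $\ox(t)$ tend to $x^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sel}]
Lemma~\ref{lem:gbs} gives $\widehat T(S_i,t)\to T(S_i)$ for each expert.
Therefore $S(t)=S^\circ$ for all large $t$, and Lemma~\ref{lem:gbs} applies to
the real schedule with $S=S^\circ$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dpp}]
\emph{SLA.} If $Q(n)>Vr_{\max}$, then \eqref{eq:choice} admits all active
users, and the queue cannot grow. Otherwise it grows by at most $K$. Thus, for
all $N$,
\[
\sum_{n<N}\big(A(n)-|Y_n|\big)\le Q(N)\le Vr_{\max}+K .
\]
Taking expectations gives \eqref{eq:agg}. By symmetry, the conditional
probability in \eqref{eq:sla} equals $\E|Y_n|/m$, so the SLA holds.

\emph{Throughput.} For $\lambda\ge0$, put
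\[
d(\lambda)=\E\max_{S\in\cF(Z)}\big[T(Z,S)+\lambda|S|\big]-\lambda a .
\]
Any sets $Y_n'\in\cF(Z_n)$ satisfy
$\E\,T(Z_n,Y'_n)\le d(\lambda)+\lambda(a-\E|Y'_n|)$. Averaging over $n$ shows
that $\OPT_{\cF}\le d(\lambda)$.

The price $\lambda_n=Q(n)/V$ is independent of $(Z_n,A(n))$. Hence
\eqref{eq:choice} gives
\begin{multline*}
\E\big[T(Z_n,Y_n)+\lambda_n(|Y_n|-A(n))\big]\\
\ge\E\,d(\lambda_n)-2\eta\ge\OPT_{\cF}-2\eta .
\end{multline*}
Squaring \eqref{eq:queue} gives
\[
\lambda_n\big(|Y_n|-A(n)\big)\le\frac{Q(n)^2-Q(n+1)^2+K^2}{2V}.
\]
Substitute this and average over $n<N$, using $Q(0)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:osf}]
The experts restart in each realization and do not see the queue. Therefore
\[
\eta\le\eta_L:=\E\sup_{t\ge L}\max_{S\in\cF(Z)}
\big|\widehat T(S,t)-T(Z,S)\big| .
\]
This tends to zero by Lemma~\ref{lem:gbs} and bounded convergence. Apply
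Theorem~\ref{th:dpp}, and subtract $K\delta$ to pass to delivered throughput.
Under Assumption~\ref{as:prefix}, replace each nonempty admitted set by the
prefix of the same size, and an empty one by $\cK(Z_n)$. Neither throughput
nor size decreases, so $\OPT_{\cF}=\OPT$.
\end{IEEEproof}

\section{Proofs concerning the hypotheses}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:scale}]
We use the gross-substitutes argument familiar from market equilibrium. It
suffices to compare two systems of equal size, with the same $H$ and with
gains $c'\ge c$ coordinatewise. Let $x,x'$ be their fair vectors and
$\phi,\phi'$ their optimal rules, viewed as functions of $H$. Put
\[
y_k=x_k/c_k=\E[\phi_kH_k],\qquad
p_k=c_kx_k^{-\alpha}=c_k^{1-\alpha}y_k^{-\alpha},
\]
and likewise with primes. By \eqref{eq:foc}, $\phi$ serves only maximizers of
$p_kH_k$, and $\phi'$ only maximizers of $p'_kH_k$.

Suppose that $B=\{k:p_k'>p_k\}$ is nonempty. Since $\alpha\ge1$, we have
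$y_k'<y_k$ on $B$. Consider a state in which $\phi$ serves some $k\in B$ with
$H_k>0$. For every $j\notin B$,
\[
p_k'H_k>p_kH_k\ge p_jH_j\ge p_j'H_j ,
\]
so $\phi'$ serves only users of $B$ in that state. Consequently
$\sum_{k\in B}p_k'H_k\phi_k'\ge\sum_{k\in B}p_k'H_k\phi_k$. This also holds in
all other states, where the right side is zero. Taking expectations gives
$\sum_{k\in B}p_k'(y_k'-y_k)\ge0$, a contradiction. Thus $p'\le p$, and
$x_k'=(c_k'/p_k')^{1/\alpha}\ge x_k$ for every $k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:tie}]
The rule that serves user~2 exactly when $R_1<2R_2$ has throughput $(2,1)$ and
satisfies \eqref{eq:foc}. Hence $T(\{1,2\})=3=T(\{1\})$, while $T(\{2\})=5/3$.

Since $R_1\ne2R_2$ always, Lemma~\ref{lem:gbs} shows that the expert for
$\{1,2\}$ eventually follows this rule. Its lead in cumulative data over the
expert for $\{1\}$ is therefore $W(t)+O(1)$ almost surely, where
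\[
W(t)=\sum_{\tau\le t}\big(R_2(\tau)-R_1(\tau)\big)
\mathbf 1\{R_1(\tau)<2R_2(\tau)\}.
\]
This random walk has steps $+1$ and $-1$ with probability $2/9$ each, and $0$
otherwise. Let $E_n$ be the event that $W<-\sqrt n$ throughout $[n,32n]$ and
$W>\sqrt n$ throughout $[33n,34n]$. By Donsker's theorem, the interpolated
path $W(ns)/\sqrt n$, $0\le s\le34$, converges in law to a nondegenerate
Brownian motion. That law gives positive mass to every nonempty open set of
continuous paths starting at zero. So $\liminf_n\PP(E_n)>0$, and with positive
probability infinitely many $E_n$ occur.

On such a path, take a large $n$ for which $E_n$ occurs. Selective GBS serves
only user~1 in $(n,32n]$, and admits both users in $(33n,34n]$. During the
latter interval, the cumulative data satisfy $X_1\ge31n$ and $X_2\le6n$. Since
$5/(31n)<1/(6n)$, user~2 wins all $n$ of these slots, and at most $2n$ data
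are delivered in them. Convergence to $3$ would require $3n+o(n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:prefix}]
Let $\theta=1/(1+2^{1/\alpha-1})$. Choose $p>0$ so small that
$\gamma=(1-p)\theta/2-p>0$, and choose $0<\rho<(p/2)^\alpha$. Take
$R_1\equiv2$ and $R_2\equiv1$. Let $R_3=1$ with probability $p$, and
$R_3=\rho$ otherwise. All three users are always active, and each realization
assigns them these channels by a uniform random permutation. Below, users are
named by their channels.

In a set containing user~1, the fair rule never serves user~3 at rate $\rho$.
Otherwise, since the other rates are constant, \eqref{eq:foc} would give
user~3 all its rate-$1$ slots as well. Then $x_3^*\ge p$ and
$w_3\rho<2^{-\alpha}<2w_1$, contrary to \eqref{eq:foc}. It follows that
$T(\{1,3\})\ge2-p$. Always admitting $\{1,3\}$ meets the SLA, so
$\OPT\ge2-p$.

In $S_2$ and $S_3$, users 1 and 2 are both served, so $2w_1=w_2$. That is,
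$x_1^*=2^{1/\alpha}x_2^*$. Together they use a fraction $x_1^*/2+x_2^*\ge1-p$
of the slots, so $x_2^*\ge(1-p)\theta$. The total is at most $2-x_2^*$. With
$T(S_1)=2$, this gives
\[
T(S_i)\le2-(i-1)(1-p)\theta/2,\qquad i=1,2,3 .
\]
Constraint \eqref{eq:agg} requires an average size of at least $2$. Hence
$\OPT_{\cF}\le2-(1-p)\theta/2\le\OPT-\gamma$. By Theorem~\ref{th:dpp}, OSF
satisfies \eqref{eq:agg}, so the bound applies to it.

The example is also compatible with Assumption~\ref{as:time}. For all but
countably many $V$, the function $T(S_i)+qi/V$ has a unique maximizer $i$ for
every integer $q\ge0$. The queue takes finitely many values. The proof of
Theorem~\ref{th:sel} and bounded convergence then allow $\delta\to0$ as
$L\to\infty$.
\end{IEEEproof}

\end{document}
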